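# A Short Proof of the 1/(N − r) Gain of a White Noise Search Direction in Blind KLT Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davila's blind tracker for the Karhunen-Loeve Transform (KLT) enlarges an $r$-dimensional subspace of $\mathbb{R}^N$, $r<N$, by one search direction and then discards one direction. His main theorem states that, for an independent Gaussian white noise direction, the enlargement removes on average the fraction $1/(N-r)$ of each error mode. We prove this by a standard symmetry argument, with no integral or moment calculation. For unquantized data of rank $r$, we also show that the discarded direction can give back part of the gain, and that it gives back none if the update uses the full sample correlation matrix and that matrix has rank $r$.

## 1 Introduction

The KLT represents a signal frame $x_n\in\mathbb{R}^N$ by its coordinates along the eigenvectors of the correlation matrix $R$. Let $R$ have rank $r$, $1\le r<N$, with orthonormal eigenvectors $Q=[\,q^1\ \cdots\ q^r\,]$ and eigenvalues $\lambda^1,\ldots,\lambda^r>0$. The frames lie in the signal subspace $L=\mathcal{R}(Q)$, where $\mathcal{R}$ denotes the range. Davila [1] proposed that sender and receiver both estimate $Q$ using a shared sequence of random search directions, so that the basis need not be transmitted. The main theorem of [1], its Theorem 3, says that a Gaussian white noise direction captures on average the fraction $1/(N-r)$ of the squared error in each $q^k$.

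The proof in [1] follows Bershad [2]. It introduces a parameter into a Gaussian integral, differentiates, evaluates a determinant and an inverse matrix, and integrates back. A shorter route is available from Stich, Müller and Gärtner [3, Lemma 3.3], who compute the same mean for a random unit vector. They combine Gaussian second moments with a cited result, the independence of the length and direction of a Gaussian vector. The case $r=1$ of the formula also appears in recent work on eigenvector estimation [4, 5].

The proof given here needs none of these tools. The fraction in question is one of $N-r$ identically distributed numbers whose sum is one. This averaging device is folklore, familiar from the exercise $E[X_1/(X_1+\cdots+X_d)]=1/d$ for positive i.i.d. variables. We claim neither the device nor an improvement on it. Our simplification is of the derivations in [1, 3], and consists in showing that this one step suffices.

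## 2 The Basis Vector Update

Throughout, the frames $x_n\in L$ and the initial conditions are fixed, and nothing is quantized. The search directions $v_n$ are independent standard Gaussian vectors, and expectations are taken over them. Random frames independent of the search directions are covered by conditioning.

Let the $N\times r$ estimate $\hat Q_{n-1}$ have orthonormal columns, and let $\hat\Lambda_{n-1}$ hold the nonnegative eigenvalue estimates. Given a symmetric positive semidefinite matrix $M_n$, the update is as follows:

1. Form $\overline Q_n=[\,\hat Q_{n-1}\ \ v_n\,]$, which has rank $r+1$ almost surely. Its range is the search space.

2. With $F=\overline Q_n^TM_n\overline Q_n$ and $G=\overline Q_n^T\overline Q_n$, solve $FW_n=GW_n\Pi_n$, where $W_n^TGW_n=I$ and $\Pi_n=\mathrm{diag}(\pi_1\ge\cdots\ge\pi_{r+1})$. Ties are broken by any fixed rule. The columns $p_1,\ldots,p_{r+1}$ of $\overline Q_nW_n$ are then an orthonormal basis of the search space, and
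$$p_i^TM_np_j=\pi_i\delta_{ij}.\tag{1}$$

3. Keep $\hat Q_n=[\,p_1\ \cdots\ p_r\,]$ and $\hat\Lambda_n=\mathrm{diag}(\pi_1,\ldots,\pi_r)$. Discard $z_n=p_{r+1}$.

Algorithm AKLT1 of [1] is the choice
$$M_n=\gamma\hat Q_{n-1}\hat\Lambda_{n-1}\hat Q_{n-1}^T+x_nx_n^T,\qquad 0<\gamma<1.\tag{2}$$
We write $P_n$ and $\overline P_n$ for the orthogonal projections onto $\mathcal{R}(\hat Q_n)$ and $\mathcal{R}(\overline Q_n)$.

## 3 Convergence Analysis

We begin with Theorem 1 of [1], a case of Ky Fan's maximum principle [6]. It describes the discarding step and is not needed for the main theorem.

**Theorem 1:** Among the $r$-dimensional subspaces $S$ of the search space, $\mathcal{R}(\hat Q_n)$ maximizes $\mathrm{tr}\,P_SM_nP_S$, where $P_S$ is the orthogonal projection onto $S$.

**Proof:** Write $P_S=\overline P_n-zz^T$ with $z$ a unit vector in the search space. The trace equals $\mathrm{tr}\,\overline P_nM_n-z^TM_nz$. By (1), $z^TM_nz=\sum_i\pi_i(p_i^Tz)^2\ge\pi_{r+1}$, with equality at $z=z_n$. Q.E.D.

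Now consider the enlargement. Condition on $v_1,\ldots,v_{n-1}$ and write $v=v_n$. The projection $B=I-P_{n-1}$, of rank $N-r$, is then fixed, and the error in $q^k$ is $Bq^k$. When this error is nonzero, put
$$a=\frac{Bq^k}{\|Bq^k\|},\qquad A=aa^T.$$
The following is the main theorem of [1].

**Theorem 2:** Let $B$ be an orthogonal projection of rank $N-r\ge1$, let $a$ be a unit vector in its range, and let $A=aa^T$. If $v$ is a zero mean, unit variance Gaussian white noise vector, then
$$\rho\equiv E\left[\frac{v^TAv}{v^TBv}\right]=\frac1{N-r}.\tag{3}$$

**Proof:** Let $d=N-r$, and extend $a_1=a$ to an orthonormal basis $a_1,\ldots,a_d$ of the range of $B$. The coordinates $w_i=a_i^Tv$ are jointly Gaussian with mean zero and $E[w_iw_j]=a_i^Ta_j=\delta_{ij}$, so they are i.i.d. Hence the $d$ ratios
$$\frac{w_i^2}{w_1^2+\cdots+w_d^2},\qquad i=1,\ldots,d,\tag{4}$$
have the same mean. They sum to one, so that mean is $1/d$. The first of them is $v^TAv/v^TBv$. Q.E.D.

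This is the whole proof of the main theorem. The auxiliary integral of [1, Theorem 2] plays no part in it, but can be recovered in the same way. Multiplying the ratios (4) by the symmetric factor $\exp(-\beta\sum_jw_j^2)$, $\beta\ge0$, gives
$$g(\beta)\equiv E\left[\frac{v^TAv}{v^TBv}\,e^{-\beta v^TBv}\right]=\frac1d\left(E\,e^{-\beta w_1^2}\right)^d=\frac{(1+2\beta)^{-d/2}}{d}.$$
Thus $g(0)=\rho$ and $g'(\beta)=-(1+2\beta)^{-d/2-1}$. This derivative is the expression $-|C|^{1/2}a^TCa$ of [1], where $C=(I+2\beta B)^{-1}$.

To apply Theorem 2, define the $k$th error mode before and after discarding by
$$\overline\epsilon^{\,k}(n)=\lambda^kE\|(I-\overline P_n)q^k\|^2,\qquad \epsilon^k(n)=\lambda^kE\|(I-P_n)q^k\|^2.$$
With $u_n=Bv/\|Bv\|$, the search space splits in two ways:
$$\overline P_n=P_{n-1}+u_nu_n^T=P_n+z_nz_n^T.\tag{5}$$
The first splitting gives
$$\|(I-\overline P_n)q^k\|^2=\|Bq^k\|^2-(u_n^Tq^k)^2=\|Bq^k\|^2\left(1-\frac{v^TAv}{v^TBv}\right),$$
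where the error is simply zero if $Bq^k=0$. Averaging over $v$ by Theorem 2, and then over the past, we obtain for any choice of $M_n$
$$\overline\epsilon^{\,k}(n)=\left(1-\frac1{N-r}\right)\epsilon^k(n-1).\tag{6}$$

## 4 Effect of the Discarded Direction

Equation (12) of [1] is (6) with the same error measure on both sides, and the convergence of AKLT1 is inferred there by iterating it. The two measures are not the same, since the second splitting in (5) gives
$$\epsilon^k(n)=\overline\epsilon^{\,k}(n)+\lambda^kE\left[(z_n^Tq^k)^2\right].\tag{7}$$
They agree for all $k$ exactly when $z_n\perp L$ almost surely. We show that this holds for the sample correlation matrix
$$\hat R_n=\sum_{m=1}^n\gamma^{n-m}x_mx_m^T$$
once it has rank $r$, and that it can fail for (2), which serves in [1] as an approximation of $\hat R_n$.

**Theorem 3:** Suppose that the update uses $M_n=\hat R_n$ and that $x_1,\ldots,x_{n_0}$ span $L$. Then, for every $k$ and every $n\ge n_0$,
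$$\epsilon^k(n)=\left(1-\frac1{N-r}\right)^{n-n_0}\epsilon^k(n_0),\tag{8}$$
and $P_n\to QQ^T$ almost surely.

**Proof:** For $n\ge n_0$, the null space of $\hat R_n$ is $L^\perp$. The search space has dimension $r+1$, so it contains a unit vector of $L^\perp$. By (1), $z_n$ minimizes $z^T\hat R_nz$ over the unit vectors of the search space. Hence $z_n^T\hat R_nz_n=0$, and so $z_n\perp L$. Now (6) and (7) give (8).

By (8), the quantities $\|P_n-QQ^T\|_F^2=2\sum_k\|(I-P_n)q^k\|^2$ have summable means. They therefore tend to zero almost surely. Q.E.D.

For $r=1$ and a fixed matrix, the exact factor in (8) was obtained by Bresch and Melnyk [4, Example 2.4].

The receiver can still run the update of Theorem 3. Starting from $\hat\Lambda_0=0$, equation (1) shows that the leading $r\times r$ block of $F$ is $\gamma\hat\Lambda_{n-1}+y_ny_n^T$, where $y_n=\hat Q_{n-1}^Tx_n$ holds the transmitted coefficients. Only the last column of $F$ is missing. The cost is $r+1$ side values per frame instead of one, and the sender must store $\hat R_n$.

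**Theorem 4:** Suppose that the update uses (2). Suppose also that, with positive probability, $\hat\Lambda_{n-1}$ and $Q^T\hat Q_{n-1}$ are nonsingular and $\mathcal{R}(\hat Q_{n-1})\ne L$. Then $\epsilon^k(n)>\overline\epsilon^{\,k}(n)$ for some $k$.

**Proof:** Condition on such a state. By (7), it suffices to show that $z_n\perp L$ has conditional probability zero. By (1), $\overline P_nM_nz_n=\pi_{r+1}z_n$. If $z_n\perp L$, then $x_n^Tz_n=0$, and this equation becomes
$$\gamma\hat Q_{n-1}\hat\Lambda_{n-1}\hat Q_{n-1}^Tz_n=\pi_{r+1}z_n.$$

If $\pi_{r+1}\ne0$, then $z_n=\hat Q_{n-1}c$ with $c\ne0$. This gives $Q^T\hat Q_{n-1}c=0$, contrary to hypothesis.

If $\pi_{r+1}=0$, then $\hat Q_{n-1}^Tz_n=0$, so $z_n=\pm u_n$ and $v_n^TBq^k=0$ for every $k$. Since $\mathcal{R}(\hat Q_{n-1})\ne L$, some $Bq^k$ is nonzero, and this event has probability zero. Q.E.D.

The hypotheses can be met at $n=1$ by the choice of initial conditions. The recursion $\epsilon^k(n)=(1-\rho)\,\epsilon^k(n-1)$ is therefore false for AKLT1 in general. For $N-r\ge2$, so is the same recursion for $\overline\epsilon^{\,k}$, because (6) and Theorem 4 give $\overline\epsilon^{\,k}(n+1)>(1-\rho)\,\overline\epsilon^{\,k}(n)$.

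## 5 Summary and Discussion

The gain $1/(N-r)$ of a Gaussian white noise search direction was derived from the equal status of the $N-r$ coordinates outside the current estimate. This proves the main theorem of [1] under its original hypotheses.

The gain is that of the enlargement step. For unquantized frames spanning an $r$-dimensional subspace, it is also the exact rate of the whole iteration when the update uses $\hat R_n$. For AKLT1, equations (6) and (7) give only the lower bound $\epsilon^k(n)\ge(1-\rho)^n\epsilon^k(0)$. We make no claim that AKLT1 itself converges.
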